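# Weighing nonlocality: good quantum codes from decaying interactions, and a sharp threshold in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum codes that beat the Bravyi–Poulin–Terhal bound are known to need many long interactions. We ask whether these interactions must also be strong. Consider Hamiltonians on a $D$-dimensional lattice with spectral gap at least $1$, in which the terms of range at least $r$ on any one qubit have total strength $O(r^{-p})$. A term may act on any number of qubits. For $p<D/5$ we show that the ground space can be an asymptotically good stabilizer code, even on a line. For every $p<D/2$ it can have constant rate and distance $n^{1-p/D-\varepsilon}$. In one and two dimensions, $D/2$ is the threshold for stabilizer codes. In particular, a stabilizer code that is the ground space of such a planar Hamiltonian with $p>1$ obeys $kd^2=O(n)$, whether or not the terms commute. Large terms are essential: if the stabilizer code is LDPC, or the Hamiltonian is few-body, then any $p>0$ enforces the bounds of local codes. The same results hold for error detection by noiseless measurements, with frequency in place of strength.

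## I. Introduction

Geometry limits how much quantum information a device can protect. A stabilizer code with local generators has bounded distance on a line [2]. In the plane, its length $n$, dimension $k$ and distance $d$ satisfy the Bravyi–Poulin–Terhal (BPT) bound $kd^2=O(n)$ [3].

Baspin and Krishna [1] asked how much nonlocality it takes to do better, and answered by counting long interactions. Their bounds were made optimal by Dai and Li [4] and by Dai, Li and Tang [5]. A good code, meaning one with $k,d=\Omega(n)$, needs $\Omega(n)$ interactions of length $\Omega(n^{1/D})$. By this measure, good codes are as nonlocal as a system can be.

A count, however, treats every interaction alike. In a Hamiltonian with power-law tails all qubits may be coupled, so the counting bounds are met trivially. What matters there is how fast the couplings decay while the gap stays open. This leads to **Question 1:** how fast can the interactions of a gapped Hamiltonian decay if its ground space is to outperform local codes?

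Baspin and Krishna also asked whether good codes can be realized with mostly local measurements, and studied a stacked architecture with few long checks. A natural variant, studied by Berthusen and Gottesman [6], keeps the long checks but measures them rarely. This leads to **Question 2:** can every detectable error of a good code be caught promptly if each qubit only rarely takes part in a long measurement?

We answer Question 2 affirmatively. For stabilizer codes in one and two dimensions, we answer Question 1 except at a single value of the exponent. Suppose that the terms of range at least $r$ on a qubit have total strength $O(r^{-p})$.

- For $p<D/5$, the ground space can be a good code.
- For $p<D/2$, it can have constant rate and distance polynomially larger than $\sqrt n$.
- For $p>D/2$ and $D\le2$, the bounds for local codes hold, with no logarithmic loss.

In the plane, therefore, the best dimension at distance of order $\sqrt n$ falls from $\Theta(n)$ to $O(1)$ as $p$ crosses $1$.

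Our constructions are probabilistic and use terms that act on many qubits. We prove that large terms cannot be avoided. We also prove that a good LDPC code cannot be the ground space for any $p>0$. Sparse checks, the usual route to a practical code, are thus an obstruction to weak nonlocality.

The closest result on gapped systems is the recent proof that $kd^2=O(n)$ holds for the ground space of any uniformly gapped local Hamiltonian on the square lattice [7]. That theorem allows arbitrary ground spaces, whereas ours allows unbounded range and assumes a stabilizer ground space. Our constructions show that it cannot extend to $p<1$. In a different model, Gidney and Bergamaschi evade the BPT bound using deep local circuits [8].

Several of our tools are borrowed. Concatenation with growing blocks is used by Yamasaki and Koashi [9], and nested testers by Kumar and Mon [10]. Our probes are related to the disjointness of logical operators [11] and to small-bias sample spaces [12]. The linearity step in our distance proof is a standard argument from proximity testing [13]. The converse builds on the partition of [3], with a randomly shifted grid as in [4].

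## II. Background and intuition

Throughout, the $n$ qubits occupy distinct sites of a cube in $\mathbb Z^D$ of side at most $2n^{1/D}$. Distances are measured in the sup norm. The diameter of an operator is that of its support.

We regard Pauli operators, up to phase, as a vector space over $\mathbb F_2$ with the commutation form. For a subspace $W$, let $W^\perp$ be its commutant. For a set $U$ of qubits, let $W(U)$ be the elements of $W$ supported in $U$, and let $W|_U$ be the restrictions to $U$ of all elements of $W$. Among the operators on $U$, the spaces $W|_U$ and $W^\perp(U)$ are commutants of each other. This gives the cleaning lemma of [2] in the form

$$E|_U\in W|_U\iff E\text{ commutes with }W^\perp(U).\tag{1}$$

A code with stabilizer group $S$ has $2k=\dim S^\perp-\dim S$. Its distance is the least weight of an element of $S^\perp\setminus S$. An error outside $S^\perp$ is *detectable*.

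**Definition 1.** Let $H=\sum_Xh_X$, where $h_X$ is Hermitian and acts on the set $X$ of qubits. We call $H$ a *parent Hamiltonian* of a code if its ground space is exactly the code and its gap is at least $1$. Its *$p$-th moment* is

$$\mu_p(H)=\max_v\sum_{X\ni v}\|h_X\|\,(1+\operatorname{diam}X)^p.$$

This is a per-qubit, strength-weighted version of the moment $\Delta_p$ of [1]. A bounded $p$-th moment gives a tail $O(r^{-p})$. Conversely, such a tail, together with bounded total strength per qubit, bounds all smaller moments. All our conditions on $p$ are strict inequalities, so the two descriptions are interchangeable.

We first remove the Hamiltonian from the problem.

**Definition 2.** An error *violates* a set $X$ if it anticommutes with some element of $S(X)$. A *test* assigns strengths $J_X\ge0$ to sets of qubits, so that every detectable Pauli error violates sets of total strength at least $1$. Its moment $\mu_p(J)$ is defined as above, with $J_X$ in place of $\|h_X\|$.

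**Lemma 3.** *A test $J$ gives a parent Hamiltonian with commuting terms and $\mu_p(H)\le\mu_p(J)$. Any parent Hamiltonian $H$ of a stabilizer code gives a test with $\mu_p(J)\le2\mu_p(H)$.*

*Proof.* Let $\Pi_X$ project onto the joint $+1$ eigenspace of the stabilizers supported in $X$, and set $H=\sum_XJ_X(1-\Pi_X)$. On the syndrome space of an error $E$, the energy is the total strength violated by $E$. This proves the first statement.

For the second, let $\rho$ be the maximally mixed code state, and let $E$ be detectable. The state $E\rho E^\dagger$ is orthogonal to the code, so its energy exceeds that of $\rho$ by at least $1$. The marginal of $\rho$ on $X$ is proportional to $\Pi_X$. If $E$ does not violate $X$, then $E\rho E^\dagger$ has the same marginal. If it does, the expectation of $h_X$ changes by at most $2\|h_X\|$. Hence $J_X=2\|h_X\|$ is a test. ∎

The following heuristic explains the exponent $D/2$. Consider a box of $N$ qubits. The terms that span the box put strength $N^{-p/D}$ on each qubit, so an error that only they detect must have weight at least $N^{p/D}$. For these terms to have total strength $1$, a typical one can involve only $N^{1-p/D}$ qubits. But a fragment of such a term is itself an error that the shorter terms miss. This suggests $N^{1-p/D}\gtrsim N^{p/D}$, that is, $p\le D/2$.

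## III. Codes from decaying interactions in $D$ dimensions

**Theorem 4 (Main).** *Fix $D\ge1$, $p>0$, a rate $R_0<1$ and $\varepsilon>0$.*

1. *If $p<D/5$, there is an infinite family of CSS codes with $k\ge R_0n$ and $d=\Omega(n)$ that have commuting parent Hamiltonians with $\mu_p=O(1)$.*
2. *If $p<D/2$, there is such a family with $k\ge R_0n$ and $d=\Omega(n^{1-p/D-\varepsilon})$.*

*Conversely, let a stabilizer code with $k\ge1$ have any parent Hamiltonian $H$ with $\mu_p(H)=O(1)$.*

3. *If $D=1$ and $p>1/2$, then $d=O(1)$. If $D=2$ and $p>1$, then $kd^2=O(n)$.*
4. *Suppose that the code has generators of weight at most $w$, or that each term of $H$ acts on at most $w$ qubits. If $d>w$, then the code has generators of diameter $O(w^{1+1/p})$.*

*The constants in Claims 3 and 4 depend only on $p$ and on the bound for $\mu_p(H)$.*

Sections III A and III B develop the tools for Claims 1 and 2. Sections III C and III D do so for Claims 3 and 4. The proof is completed in Section III E.

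**Discussion:**

1. The Hamiltonians of Claim 1 are weighted sums of commuting projectors. By [5], they do contain $\Omega(n)$ interactions of length $\Omega(n^{1/D})$ when $D\geq2$. Yet the total strength of these interactions on each qubit vanishes polynomially, while the gap stays at least $1$.

2. For constant $w$, Claim 4 and [2,3] give $d=O(1)$ when $D=1$, and $kd^{2/(D-1)}=O(n)$ when $D\ge2$. This covers two-body interactions decaying as $r^{-\alpha}$ for any $\alpha>D$. It also shows that the codes of Claims 1 and 2 admit no bounded-weight generating set, provided their distance grows.

3. Claim 3 assumes nothing about the size of the terms, and $H$ may be frustrated and noncommuting. Together with Claim 2, it places the threshold at $p=1/2$ on the line and at $p=1$ in the plane.

4. We do not know whether linear distance is possible for $D/5\le p<D/2$. The exponent $D/5$ comes from a union bound in Lemma 9.

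### A. Probes

The following lemma finds light checks by sampling.

**Lemma 5.** *Let $A\subseteq\mathbb F_2^m$ be a subspace of dimension at most $2r$ whose nonzero words have weight at least $2W$. Suppose every word of the coset $y+A$ has weight at least $w$. Put each coordinate in a set $T$ independently with probability $\pi\ge\max\{2/w,(2r+2)/W\}$. With probability at least $1/2$, some $u\in A^\perp$ supported in $T$ satisfies $u\cdot y=1$.*

*Proof.* No such $u$ exists exactly when $y|_T\in A|_T$, that is, when some word of $y+A$ vanishes on $T$. At most one word of the coset has weight below $W$. The failure probability is therefore at most $e^{-\pi w}+4^re^{-\pi W}\le2e^{-2}$. ∎

In a CSS code with $\kappa$ logical qubits, each $X$-type or $Z$-type element of $S^\perp$ has a *label* in $\mathbb F_2^\kappa$ that records its logical action. Operators of opposite types anticommute exactly when their labels have inner product $1$.

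**Definition 6.** A *probe of load $\lambda$* assigns nonnegative strengths to the $Z$-type elements of $S^\perp$, so that:

- every $X$-type element of $S^\perp$ with nonzero label anticommutes with elements of total strength at least $1$;
- the elements acting on any one qubit have total strength at most $\lambda$.

It also includes such an assignment with $X$ and $Z$ exchanged.

A code with a probe of load $\lambda$ has distance at least $1/\lambda$.

We combine codes as follows. Take $q$ copies, or *blocks*, of a CSS code $I$ with $\kappa$ logical qubits. Their logical qubits form a $\kappa\times q$ array. On each row we impose a CSS code of length $q$. For an operator $u$ on one block and $a\in\mathbb F_2^q$, let $u\otimes a$ act as $u$ on every block in the support of $a$.

**Lemma 7.** *Let $I$ have a probe of load $\lambda$.*

*(a) Suppose the $Z$-stabilizer space of every row contains $A_Z\subseteq\mathbb F_2^q$. For each $Z$-type $u$ in the probe, give the set $\operatorname{supp}(u)\times[q]$ the strength of $u$. Let $x$ be an $X$-type error that commutes with the stabilizers of all blocks. If some row of its array of labels is not orthogonal to $A_Z$, then $x$ violates total strength at least $1$. The same holds with $X$ and $Z$ exchanged.*

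*(b) If all rows carry the same code, and that code has a probe of load $\lambda'$, then the combined code has a probe of load $\lambda\lambda'$.*

*Proof.* Let $Y$ be the $\kappa\times q$ array of labels of $x$.

For (a), choose $a\in A_Z$ with $Ya\ne0$. Each $u\otimes a$ is a stabilizer. It anticommutes with $x$ when the label of $u$ has inner product $1$ with $Ya$, and such $u$ have total strength at least $1$.

For (b), use the operators $u\otimes u'$ with product strengths. If $x$ is a nontrivial logical operator, then some row of $Y$ is a nontrivial logical operator of the row code. So the $u'$ with $Yu'\ne0$ have total strength at least $1$. For each of them, the $u$ for which $u\otimes u'$ anticommutes with $x$ have total strength at least $1$. ∎

To lay out these codes, number the sites of a cube of dyadic side by interleaving the binary digits of their coordinates. Place the blocks consecutively. An aligned run of $N=2^i$ sites then has diameter less than $2N^{1/D}$.

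**Lemma 8.** *Let $p<D/2$, and let $\eta>0$ satisfy $p(1+\eta)/D<1/2-\eta$. There are CSS codes $I_1,I_2,\dots$ whose lengths $N_j$ are powers of two with $N_j<N_{j+1}\le2N_j^{1+\eta}$. Each $I_j$ has rate at least $1-\eta$, a probe of load at most $N_j^{-1/2+\eta}$, and a test whose moment $\mu_p$ is bounded independently of $j$.*

*Proof.* We first construct a row code of any large length $q$. Let $r=\lceil\sqrt q\rceil$ and $w=r/(2\log_2q)$. Choose a uniformly random invertible $q\times q$ matrix. Let $A_X$ be spanned by its first $r$ rows, and let $A_Z$ be spanned by rows $r+1,\dots,2r$ of its inverse transpose. These spaces are orthogonal, and each is uniformly distributed.

By Chernoff and union bounds, with high probability the nonzero words of $A_X$ and $A_Z$ have weight at least $q/4$. There are at most $q^w=2^{r/2}$ nonzero words of weight at most $w$. So, with high probability, none of them lies in $A_X^\perp$ or $A_Z^\perp$. Fix such a choice, and use $A_X,A_Z$ as the stabilizer spaces.

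Sample $T$ with density $\pi=\Theta(q^{-1/2}\log q)$, and choose $u$ uniformly among the words of $A_X^\perp$ supported in $T$. By Lemma 5, each $y\in A_Z^\perp\setminus A_X$ has $u\cdot y=1$ with probability at least $1/4$. Multiply these probabilities by $4$, and do the same with $X$ and $Z$ exchanged. This gives a probe of load $4\pi\le q^{-1/2+\eta}$.

Now let $I_0$ be a single qubit, which has a probe of load $1$. Form $I_j$ from $q_j$ blocks of $I_{j-1}$, with the code just constructed on every row. Here $q_1$ is a large power of two, and $q_{j+1}$ is the least power of two that is at least $N_j^\eta$. Lemma 7(b) gives the claimed load. The rate is at least $\prod_j(1-3q_j^{-1/2})$, which exceeds $1-\eta$ when $q_1$ is large.

The test consists of the sets of Lemma 7(a), at every level and in every block. A detectable error is caught at the lowest level at which it violates a stabilizer. The moment is at most a constant times

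$$\sum_{j\ge1}N_{j-1}^{-1/2+\eta}N_j^{p/D},$$

and this series converges by the choice of $\eta$. ∎

### B. Sketching a good LDPC code

A code of linear distance has no light logical operators, and hence no probe of small load. Lemma 7 alone therefore cannot give a good code. We will use two kinds of long terms. One kind acts on a few qubits of every block, and the other on all qubits of a few blocks.

For the second kind we need the following theorem [14,15]: for every rate below $1$, there is an infinite family of binary CSS codes of at least that rate, with linear distance, whose check matrices have bounded row and column weights.

Fix such a family, and take a member of length $q$. Let its check matrices $H_X,H_Z$ have independent rows and row spaces $B_X,B_Z$. The space $B_X^\perp$ is spanned by words of weight at most $\dim B_X+1$, and one of these is a nontrivial logical operator. Thus $\dim B_X=\Omega(q)$, and likewise $\dim B_Z=\Omega(q)$.

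**Lemma 9.** *There is $c>0$, depending only on the family, such that the following holds for large $q$. Let $r=\lfloor q^{1/3}\rfloor$, $w=r/(2\log_2q)$ and $t\le cq^{2/3}$. Fix any sets $\Lambda_X,\Lambda_Z\subseteq\mathbb F_2^t$. There are orthogonal spaces $A_X,A_Z\subseteq\mathbb F_2^q$, each spanned by $2r$ generators, with the following properties, which also hold with $X$ and $Z$ exchanged.*

*(a) The nonzero words of $A_X$ and of $H_ZA_X$ have weight at least $cq$.*

*(b) Let $x\in A_Z^\perp$. If $x\notin A_X$, then $|x|>w$. If $H_Zx\notin H_ZA_X$, then $|H_Zx|>w$.*

*(c) Let $g_1,\dots,g_q\in\mathbb F_2^{2r}$ be the columns of the generator matrix of $A_X$, and let $f:\mathbb F_2^{2r}\to\mathbb F_2^t$ be linear. If $f(g_i)\in\Lambda_X$ for all but at most $cq$ indices $i$, then $f(g)\in\Lambda_X$ for more than half of all $g\in\mathbb F_2^{2r}$.*

*Proof.* For $A_X$, draw $r$ generators uniformly from $\mathbb F_2^q$ and $r$ from $B_X$. Then, for $A_Z$, draw $r$ generators uniformly from $A_X^\perp$ and $r$ from $B_Z\cap A_X^\perp$.

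We first prove (a) and (c) for $A_X$. Choose $m=\dim B_X$ coordinates onto which $B_X$ projects bijectively. The columns $g_i$ at these coordinates are independent and uniform. Hence each nontrivial combination of the generators has weight at least $m/4$, except with probability $e^{-m/8}$. Its image under $H_Z$ is uniform if it involves one of the first $r$ generators, and is zero otherwise. A union bound over the $4^r$ combinations proves (a), with failure probability $2^{-\Omega(q)}$.

Next fix $f$ such that $f(g)\in\Lambda_X$ for at most half of all $g$. Except with probability $e^{-m/8}$, at least $m/4$ of the chosen columns have $f(g_i)\notin\Lambda_X$. There are $2^{2rt}\le2^{2cq}$ maps $f$. For small $c$ this proves (c), again with failure probability $2^{-\Omega(q)}$.

Each generator of $A_Z$ is drawn from a subspace of codimension at most $2r$ in $\mathbb F_2^q$ or in $B_Z$. This restriction multiplies the probability of any event by at most $2^{4r^2}=2^{o(q)}$. So (a) and (c) also hold for $A_Z$ with high probability.

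For (b), condition on $A_X$. A fixed $x\notin A_X$ is orthogonal to the first $r$ generators of $A_Z$ with probability $2^{-r}$. If $H_Zx\notin H_ZA_X$, then

$$x\notin B_Z^\perp+A_X=(B_Z\cap A_X^\perp)^\perp.$$

In that case $x$ is orthogonal to the last $r$ generators with probability $2^{-r}$, and this event depends on $x$ only through $H_Zx$. There are at most $2^{r/2}$ nonzero words of weight at most $w$, and at most that many such syndromes. A union bound proves (b).

With the types exchanged, each nonzero word, and each nonzero syndrome under $H_X$, passes the corresponding $r$ generators of $A_X$ with probability $2^{-r}$. The same union bound applies. ∎

### C. Splitting long terms

We turn to the converse. Fix a stabilizer code and a test with $\mu_p(J)\le\mu$. Call a set $X$ *reduced* if every partition $X=X_1\sqcup X_2$ into nonempty parts with $|X_1|<d$ satisfies

$$\mu|X_1|\ge\operatorname{dist}(X_1,X_2)^p.$$

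**Lemma 10.** *Every set $X$ has a partition into reduced sets $X_i$ with $S(X)=\bigoplus_iS(X_i)$. Consequently, we may assume that the test uses only reduced sets.*

*Proof.* Suppose that $X=X_1\sqcup X_2$ fails the condition, and let $\gamma=\operatorname{dist}(X_1,X_2)$. Let $g\in S(X)$. Any set violated by $g|_{X_1}$ meets $X_1$. It also meets $X_2$, since otherwise $g$ itself would violate it. Such sets have diameter at least $\gamma$, so their total strength is at most $\mu|X_1|\gamma^{-p}<1$.

Thus $g|_{X_1}\in S^\perp$. Its weight is below $d$, so it lies in $S$. This gives $S(X)=S(X_1)\oplus S(X_2)$, and we recurse on the parts.

Finally, replace each set in the test by its parts, each with the original strength. An error that violates the set violates one of its parts, and the moment does not increase. ∎

Let $S_\ell$ be the span of the stabilizers of diameter at most $\ell$. Above the threshold, these stabilizers suffice to detect errors in regions much larger than $\ell$.

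**Lemma 11.** *Let $D\in\{1,2\}$ and $p>D/2$. There are $\beta>0$ and $\ell_*$, depending only on $p$ and $\mu$, such that if $\ell_*\le\ell\le d$ and $\operatorname{diam}Q\le\ell^{1+\beta}$, then*

$$S_\ell^\perp(Q)=S^\perp(Q),\qquad\text{equivalently}\qquad S_\ell|_Q=S|_Q.$$

*Proof.* When $D=1$, lower $p$ if necessary so that $1/2<p<1$. Put $\nu=\min(p,1)$. In both cases $p+\nu>D$.

Let $X$ be reduced with diameter greater than $\ell$, and let $x\in X$. Let $m$ be the number of points of $X$ within distance $\ell/2$ of $x$. We claim that $m=\Omega(\ell^\nu)$. This is clear if $m\ge d$, so suppose $m<d$.

List the distances from $x$ to the points of $X$ in increasing order:

$$0=\rho_1\le\dots\le\rho_m\le\ell/2<\rho_{m+1}.$$

Suppose $j$ of the $m$ gaps $\rho_{i+1}-\rho_i$ are at least $\gamma>0$. They cut off $j$ disjoint nonempty groups among the first $m$ points, each at distance at least $\gamma$ from the rest of $X$. Since $X$ is reduced, $j\gamma^p\le\mu m$. The $j$-th largest gap is therefore at most $(\mu m/j)^{1/p}$, and

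$$\ell/2<\sum_{j=1}^m(\mu m/j)^{1/p}=O(m^{1/\nu}).$$

This proves the claim.

Now let $E\in S_\ell^\perp(Q)$. Every set of the test violated by $E$ meets $Q$ and has diameter greater than $\ell$. It therefore contains $\Omega(\ell^\nu)$ of the $O(\ell^{(1+\beta)D})$ sites within distance $\ell/2$ of $Q$. On each site, sets of diameter greater than $\ell$ have total strength at most $\mu\ell^{-p}$. Hence $E$ violates total strength $O(\ell^{(1+\beta)D-p-\nu})$. For small $\beta$ and large $\ell$ this is below $1$, so $E\in S^\perp$. ∎

### D. Regular scales

In this subsection $D=2$, the scale $\ell\ge 2$ is a power of two, and $C,C_1$ denote absolute constants.

Lemma 11 still allows checks whose range grows with the region. Using it directly in the BPT argument would lose a power of $d$. We avoid this loss by showing inductively that the long checks we actually need are few and light.

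**Definition 12.** A scale $\ell$ is *$(K,M)$-regular* if there is a set $G$ of stabilizers, each of diameter at most $\ell/10$, such that:

1. every Pauli operator of diameter at most $\ell$ that commutes with $G$ lies in $S$;
2. for every square of side $\ell$, the elements $g\in G$ that meet it satisfy

$$\sum_g(1+\operatorname{diam}g)^2\le K\ell^2,\qquad\sum_g|g|\,(1+\operatorname{diam}g)\le M\ell^2.$$

The next two proofs divide the plane into square *cells* of side $\ell/2$. The grid lines have half-integer coordinates and are shifted uniformly at random.

**Lemma 13.** *Let $\ell$ be $(K,M)$-regular. Every $E\in S^\perp$ of diameter at most $2\ell$ is congruent modulo $S_\ell$ to an operator of diameter at most $3\ell$ and weight at most $C_1M\ell$.*

*Proof.* Let $\Gamma$ be the union of the supports of those $g\in G$ that are not contained in one cell. A given $g$ is of this kind with probability $O(\operatorname{diam}g/\ell)$. We can therefore fix a shift for which at most $C_1M\ell$ qubits of $\Gamma$ lie in cells that meet $E$.

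For a cell $F$, let $W_F$ be spanned by the elements of $G$ contained in $F$. These include every element of $G$ that meets $F\setminus\Gamma$. By regularity, $W_F^\perp(F\setminus\Gamma)\subseteq S$, so $E$ commutes with this space. By (1), some element of $W_F$ agrees with $E$ on $F\setminus\Gamma$.

Add these elements to $E$, one for each cell that meets $E$. The result is supported on the part of $\Gamma$ inside those cells. ∎

**Lemma 14.** *Let $\ell$ be $(K,M)$-regular, and let $U$ be covered by $m$ squares of side $\ell$. There is a subspace of $S_\ell^\perp$ of codimension at most $CKm$ with the following property. Each of its elements $E$ agrees on $U$ with an element of $S_\ell$ supported within distance $\ell$ of $\operatorname{supp}E$.*

*Proof.* Call $g\in G$ *exceptional* if it lies within distance $3\operatorname{diam}g$ of a grid vertex, and *ordinary* otherwise. The probability that $g$ is exceptional is $O((1+\operatorname{diam}g)^2/\ell^2)$. Fix a shift for which $O(Km)$ exceptional elements come within distance $3\ell$ of $U$.

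An ordinary element either lies in one cell, or its bounding box meets exactly one grid edge. In the latter case we say that it crosses that edge. Let $\Gamma_e$ be the union of the supports of the ordinary elements that cross $e$. It lies in the two cells adjacent to $e$.

No ordinary element meets both $\Gamma_e$ and $\Gamma_{e'}$ for $e\ne e'$. If one did, there would be a chain of at most three overlapping ordinary elements whose joint bounding box meets both edges. This box has side less than $\ell/2$, so it would contain a grid vertex. The element of largest diameter in the chain would then be exceptional. In particular, the sets $\Gamma_e$ are disjoint.

For a cell $F$, put $F^\circ=F\setminus\bigcup_e\Gamma_e$, and let $W_F$ be spanned by the ordinary elements contained in $F$. An element of $W_F^\perp(F^\circ)$ commutes with all ordinary elements. If it also commutes with the exceptional elements that meet $F$, then it lies in $S_\ell$ by regularity.

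So, for $E\in S_\ell^\perp$, at most one linear condition per such exceptional element ensures that $E$ commutes with $W_F^\perp(F^\circ)$. By (1), $E$ then agrees on $F^\circ$ with some $\sigma_F\in W_F$. We choose $\sigma_F$ to depend linearly on $E|_{F^\circ}$.

Impose these conditions for all cells that meet $U$ and for their neighbours, and set $E'=E+\sum_F\sigma_F$. Let $e$ be an edge of a cell that meets $U$. An ordinary element that meets $\Gamma_e$ is supported in $\Gamma_e$ and the two adjacent sets $F^\circ$, and $E'$ vanishes on the latter. Since $E'$ commutes with $G$, the restriction $E'|_{\Gamma_e}$ commutes with every ordinary element.

Now impose the linear conditions that $E'|_{\Gamma_e}$ commute with the exceptional elements that meet $\Gamma_e$. Then $E'|_{\Gamma_e}\in S_\ell$.

The operator $\sum_F\sigma_F+\sum_eE'|_{\Gamma_e}$ lies in $S_\ell$ and agrees with $E$ on $U$. It is supported in cells that meet $E$. Each exceptional element near $U$ has contributed $O(1)$ conditions. ∎

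**Lemma 15.** *Let $p>1$, and let $\ell$ be $(K,M)$-regular with $\ell_*\le\ell\le d$. For every square $Q$ of side $s$,*

$$\dim S|_Q-\dim S_\ell|_Q\le CKs^2\ell^{-2-\beta}.$$

*Proof.* The left side is the codimension of $S^\perp(Q)$ in $S_\ell^\perp(Q)$. Put $R=\lfloor\ell^{1+\beta}\rfloor$. If $s\le R$, it is zero by Lemma 11.

Otherwise, let $U$ consist of the sites within distance $\ell$ of $Q$ that have a coordinate in $\{1,\dots,\ell\}$ modulo $R$. This set is covered by $O(s^2/(R\ell))$ squares of side $\ell$.

By Lemma 14, after imposing $O(Ks^2/(R\ell))$ linear conditions on $E\in S_\ell^\perp(Q)$, we can add an element of $S_\ell$ so that $E$ vanishes on $U$ and stays within distance $\ell$ of $Q$. The result falls into pieces of diameter at most $R$, at distance greater than $\ell$ from one another. Each piece commutes with $S_\ell$, so it lies in $S^\perp$ by Lemma 11. Hence $E\in S^\perp$. ∎

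### E. Proof of Theorem 4

By Lemma 3, we may work with tests throughout. We begin with the simpler construction.

**Claim 2.** Take $I=I_j$ from Lemma 8, of length $N$. Use

$$q=\lfloor N^{(1/2-\eta)D/p-1}\rfloor$$

blocks, so that $n=Nq$ and $q\to\infty$. On every row place a CSS code of rate at least $1-\eta$ and distance $\Omega(q)$ [16].

The test consists of the tests of the blocks and the sets of Lemma 7(a). The latter add $O(N^{-1/2+\eta}n^{p/D})=O(1)$ to the moment. The rate is at least $(1-\eta)^2$. A nontrivial logical operator has nonzero labels in $\Omega(q)$ blocks, so

$$d=\Omega(qN^{1/2-\eta})=\Omega\Big(n^{1-\frac pD\cdot\frac{1+2\eta}{1-2\eta}}\Big).$$

Taking $\eta$ small proves the claim.

**Claim 1.** Fix a small $\eta>0$ and an LDPC family of rate at least $1-\eta$, as in Section III B. Take a member of large length $q$. Let $I$ be the largest code of Lemma 8 with length $N\le cq^{2/3}$, and let it have $\kappa$ logical qubits. Put $t=\lceil\eta N\rceil$ and $n=Nq$.

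*A logical basis.* Designate $t$ of the $\kappa$ rows as *$0$-rows*, another $t$ as *$+$-rows*, and the rest as *data rows*. For an $X$-label $m$, let $\|m\|$ be the least weight of an operator on $I$ with that label. This function is subadditive. Let $\sigma(m)\in\mathbb F_2^t$ be the part of $m$ on the $0$-rows.

Choose $\delta\in(0,1/2)$ with binary entropy $\eta/2$. At most $2^{\eta N/2}$ labels have $\|m\|\le\delta N$. Under a uniformly random change of logical basis, a given nonzero label has $\sigma(m)=0$ with probability at most $2^{-t}$. We can therefore fix a basis in which

$$\sigma(m)=0\ \text{ and }\ \|m\|\le\delta N\quad\Longrightarrow\quad m=0,\tag{2}$$

and in which the same holds for $Z$-labels and the $+$-rows.

Let $\Lambda_X=\{\sigma(m):\|m\|\le\delta N/6\}$, and define $\Lambda_Z$ symmetrically. Take $A_X,A_Z$ from Lemma 9.

*The code.* On $q$ blocks of $I$, impose the following stabilizer spaces.

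| Row | $X$-stabilizers | $Z$-stabilizers |
|---|---|---|
| $0$-row | $A_X$ | $A_X^\perp$ |
| $+$-row | $A_Z^\perp$ | $A_Z$ |
| data row | $A_X+(B_X\cap A_Z^\perp)$ | $A_Z+(B_Z\cap A_X^\perp)$ |

In every row the two spaces are orthogonal, and they contain $A_X$ and $A_Z$ respectively. The data rows give

$$k\ge(\kappa-2t)\big((1-\eta)q-4r\big),$$

which is at least $R_0n$ for small $\eta$ and large $q$. The properties we use are symmetric in $X$ and $Z$, so we treat only $X$-type errors.

*The test.* Include the tests of the blocks and the sets of Lemma 7(a). It remains to catch detectable errors that commute with the stabilizers of the blocks and whose rows of labels all lie in $A_Z^\perp$. Such an error has either a $0$-row $y\notin A_X$, or a data row $y$ with $H_Zy\notin H_ZA_X$.

Sample each coordinate in $[q]$, and each check of $H_Z$, independently with probability $\pi=\Theta(r^{-1}\log q)$. Let $T\subseteq[q]$ consist of the sampled coordinates and the supports of the sampled checks. Since $H_Z$ has bounded column weight, each coordinate lies in $T$ with probability $O(\pi)$.

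In the first case, parts (a) and (b) of Lemma 9 let us apply Lemma 5 to the coset $y+A_X$. With probability at least $1/2$, some word of $A_X^\perp$ supported in $T$ detects $y$.

In the second case, apply Lemma 5 to the coset $H_Zy+H_ZA_X$. With probability at least $1/2$, some combination of the sampled checks is orthogonal to $A_X$ and detects $y$. This combination lies in $B_Z\cap A_X^\perp$ and is supported in $T$.

In either case, the error violates the union of the blocks indexed by $T$. Giving this set strength $2\Pr[T]$ completes the test.

We have $N=\Omega(q^{2/(3+3\eta)})$ and $n\le q^{5/3}$. The sets that span several blocks therefore add

$$O\big((N^{-1/2+\eta}+q^{-1/3}\log q)\,n^{p/D}\big)=O\big(q^{-1/3+5p/(3D)+O(\eta)}\big)$$

to the moment. This is bounded when $p<D/5$ and $\eta$ is small.

*The distance.* Let $\theta\le c$ be a small constant, and let $x\in S^\perp$ be of $X$-type and weight at most $\theta\delta n/6$. Call a block *light* if $x$ has weight at most $\delta N/6$ on it. All but at most $\theta q$ blocks are light. Let $m_i$ be the label of $x$ on block $i$.

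Every $0$-row of labels is orthogonal to $A_X^\perp$, and so lies in $A_X$. Thus $\sigma(m_i)=f(g_i)$ for all $i$, for some linear map $f$. For light blocks, $f(g_i)\in\Lambda_X$. By Lemma 9(c), the set $f^{-1}(\Lambda_X)$ contains more than half of $\mathbb F_2^{2r}$.

Every $g$ is therefore a sum of two elements of this set. So there is a label $e(g)$ with

$$\sigma(e(g))=f(g),\qquad\|e(g)\|\le\delta N/3.$$

Applying (2) to $e(g)+e(g')+e(g+g')$ shows that $e$ is linear. All rows of the array with columns $e(g_1),\dots,e(g_q)$ thus lie in $A_X$, and so this array is the label of a stabilizer.

Add that stabilizer to $x$. By (2), $m_i+e(g_i)=0$ for every light block. Each row of the new array therefore has weight at most $\theta q$. We check that each row is a stabilizer.

- The $0$-rows vanish.
- The $+$-rows commute with $A_Z$, so they lie in $A_Z^\perp$.
- A data row $y$ lies in $A_Z^\perp$ and satisfies $H_Zy\in H_ZA_X$. Since $|H_Zy|=O(\theta q)$, Lemma 9(a) forces $H_Zy=0$ for small $\theta$. The distance of the LDPC code then forces $y\in B_X$, so $y\in B_X\cap A_Z^\perp$.

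Hence $x\in S$, and $d>\theta\delta n/6$.

**Claim 3, $D=1$.** Let $\ell=\lceil\ell_*\rceil$, and suppose that $d>\ell$. Cut the line into consecutive intervals of $\ell$ sites. By Lemma 11, each interval $Q$ satisfies $S_\ell^\perp(Q)=S(Q)$. A stabilizer of diameter at most $\ell$ meets at most one odd interval and at most one even interval.

By (1), any $E\in S^\perp$ can therefore be cleaned from all odd intervals at once. Its restriction to each even interval then commutes with $S_\ell$, and so lies in $S$. This gives $k=0$, a contradiction.

**Claim 3, $D=2$.** Choose a power of two $\ell_0\ge64\max(\ell_*,1)$ such that $(s/64)^{1+\beta}\ge2s$ for all $s\ge\ell_0$. For powers of two $s\ge\ell_0$, define

$$K_s=C_2\ell_0^2+C_2\sum_{\ell_0\le\ell<s}K_\ell\,\ell^{-\beta},\qquad M_s=C_2\ell_0^3+C_2\sum_{\ell_0\le\ell<s}K_\ell M_\ell\,\ell^{-\beta}.\tag{3}$$

The sums run over powers of two, and $C_2$ is a large absolute constant. Since $\sum_\ell\ell^{-\beta}$ converges, both sequences are bounded:

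$$K_s\le K:=C_2\ell_0^2\prod_\ell(1+C_2\ell^{-\beta}),\qquad M_s\le M:=C_2\ell_0^3\prod_\ell(1+C_2K\ell^{-\beta}).$$

We show by induction that every such $s$ with $C_1Ms<d$ is $(K_s,M_s)$-regular.

First, every element of $S^\perp$ of diameter at most $s$ lies in $S$. For $s=\ell_0$, its weight is at most $(\ell_0+1)^2<d$. For larger $s$, Lemma 13 at scale $s/2$ gives an equivalent operator of weight below $d$.

Next, consider the squares $Q$ of side $2s$ with corners in $s\mathbb Z^2$. Every set of diameter at most $s$ lies in one of them. By Lemma 11, $S|_Q=S_{s/64}|_Q$. For each $Q$, we choose stabilizers whose restrictions form a basis of $S|_Q$, working upward in scale.

- Start with stabilizers of diameter at most $\min(\ell_0,s/64)$. At most $2|Q|=O(s^2)$ are needed.
- For each $\ell$ with $\ell_0\le\ell<s/64$, extend the basis of $S_\ell|_Q$ to a basis of $S_{2\ell}|_Q$. By Lemma 15, this takes $O(K_\ell s^2\ell^{-2-\beta})$ new elements. By Lemma 13, each can be chosen with diameter at most $3\ell$ and weight at most $C_1M_\ell\ell$.

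Let $G$ consist of all the chosen stabilizers, over all $Q$. Their diameters are at most $s/10$. An operator of diameter at most $s$ that commutes with $G$ lies in $S^\perp$, and hence in $S$.

Each chosen stabilizer meets its square $Q$. So a square of side $s$ meets stabilizers chosen for only $O(1)$ squares. Summing their contributions gives the bounds (3), which completes the induction.

If $d\le C_1M\ell_0$, the claim is trivial. Otherwise take the largest admissible $s$, so that $s=\Omega(d)$. We must have $s<2\sqrt n$, or else regularity would give $k=0$. Apply Lemma 14 with $U$ the set of all qubits:

$$2k\le\dim S_s^\perp-\dim S_s=O(Kn/s^2)=O(n/d^2).$$

**Claim 4.** In either case, $S$ is spanned by spaces $S(X)$ with $|X|\le w$. For a Hamiltonian with such terms, this follows from Lemma 3, since an error that violates none of its terms lies in $S^\perp$.

By Lemma 10, we may take these sets to be reduced. A reduced set with at most $w<d$ points cannot be split across a gap larger than $(\mu w)^{1/p}$. Its diameter is therefore at most $w(\mu w)^{1/p}$. ∎

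## IV. Application of the main theorem to the stacked model

We now return to Question 2. In the stacked model of [1], checks are sorted into layers by their range, and higher layers hold fewer checks. Here, following the variant in [6], the higher layers are instead measured less often.

A *schedule* is a probability distribution over sets of stabilizers, and in each round one such set is measured without noise. The schedule is *sound* if every detectable Pauli error is flagged in a single round with probability at least $1/3$. It has *exponent $p$* if, for every qubit and every $r\ge0$, the expected number of measurements per round that involve the qubit and have diameter at least $r$ is $O((1+r)^{-p})$.

**Corollary 16.** *The following hold for stabilizer codes in the plane.*

1. *For every $p<2/5$, there are good codes with sound schedules of exponent $p$.*
2. *For every $p<1$, there are codes with $k=\Omega(n)$ and $d=\Omega(\sqrt n)$ that have sound schedules of exponent $p$.*
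3. *A sound schedule of exponent $p>1$ forces $kd^2=O(n)$.*
4. *If the code is LDPC, or the measured stabilizers have bounded weight, then a sound schedule of any exponent $p>0$ forces $kd^2=O(n)$.*

*Proof.* Given a test, select each set $X$ independently with probability $\min(1,J_X)$, and measure a uniformly random element of $S(X)$. A detectable error is missed with probability at most

$$\prod_{X\text{ violated}}\Big(1-\tfrac12\min(1,J_X)\Big)\le e^{-1/2}<2/3.$$

A bounded $p$-th moment makes this a schedule of exponent $p$.

Conversely, given a sound schedule, let $J_X$ be three times the expected number of measured stabilizers with support $X$. This is a test, and its moments of order below $p$ are bounded. The statements now follow from Lemma 3, Theorem 4 and, for the last one, [3]. ∎

**Discussion:**

1. In the first statement, a fraction $1-O(r^{-p})$ of the qubits, in expectation, sees only measurements of range below $r$ in a given round. The code is nevertheless good, and every detectable error is flagged within a constant expected number of rounds.

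2. The corollary concerns detection with perfect measurements. It does not provide a decoder or a fault-tolerant circuit for the long checks. Nor does the last statement exclude schemes that allow some errors to go unnoticed for many rounds.

## V. Conclusions

We measured nonlocality by the strength of interactions rather than by their number. By this measure, good stabilizer codes can be gapped ground spaces with power-law decaying interactions in every dimension, at the necessary price of terms that act on many qubits. In one and two dimensions, stabilizer codes can beat the bounds for local codes when $p<D/2$ and cannot when $p>D/2$.

Several questions remain open: whether linear distance persists up to $p=D/2$, what happens at that exponent, whether $D/2$ is also the threshold for $D\ge3$, and whether the converse extends beyond stabilizer ground spaces.
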